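# Phantom Objectives: When Vector Rewards Induce the Same Pareto Order in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

Pareto-STARC compares two vector rewards after a transition kernel has been fixed. This paper determines when two families of state-action rewards induce the same Pareto policy relation under every kernel. The answer changes at $D=|\mathcal S|(|\mathcal A|-1)$ objectives.

If one family has fewer than $D$ objectives, the families agree everywhere exactly when they generate the same cone modulo constants. From $D$ objectives on, a family can have *phantom objectives*: rewards that are redundant in every environment without being a nonnegative combination of the family plus a constant. The families that have phantoms are characterized exactly, and a complete invariant is given for all families. Two families can agree in every environment up to any prescribed discount and disagree above it. Deciding universal agreement is coNP-complete, even with two states or two actions.

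The same threshold governs testing. For $k<D$ objectives, the least number of fixed environments that certifies universal agreement is of order $(k+1)(|\mathcal S||\mathcal A|-k-2)/(D-k)$, with absolute constants. For $k\ge D$, no finite set of environments suffices.

## 1 Introduction

### 1.1 The problem

Panda and Skalse [2026] show that, in one finite environment, the Pareto relation of a reward family is encoded by the cone of its projected objectives. Pareto-STARC discards every objective that is redundant in this cone and compares what remains.

The projection depends on the dynamics, whereas a reward specification is often reused under new dynamics. An objective that can be discarded in a simulator may matter in deployment. This raises the following question.

> *Which objectives can be discarded in every environment, and which pairs of reward families are therefore at Pareto-STARC distance zero whatever the dynamics?*

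The obvious candidates are the nonnegative combinations of the remaining objectives, plus constants. The difficulty is that redundancy in every environment allows the coefficients to change with the environment.

### 1.2 Main answer

Let $n=|\mathcal S||\mathcal A|$ and $D=n-|\mathcal S|$. The obvious candidates are the only ones for all $k$-objective families exactly when $k<D$.

| | $k<D$ | $k\ge D$ |
|---|---|---|
| Complete invariant | objective cone modulo constants | an explicit intersection of $2^n$ cones |
| Dependence on the discount | none | every critical discount occurs |
| Test environments needed | $\Theta\big(\frac{(k+1)(n-k-2)}{D-k}\big)$ | infinitely many |
| Deciding agreement | linear programming | coNP-complete in general |

### 1.3 Positive results

1. One norm inequality describes all policy steps that occur in some environment, and it yields a complete invariant (theorems 4.1 and 4.2).
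2. Below the threshold, distance from the objective cone determines worst-environment harm within the sharp factor $\gamma$ (theorem 5.1).
3. The families that admit phantoms are characterized exactly (theorem 6.1).
4. The least number of test environments is determined up to an absolute constant, and within one when $(k+1)^2\le D-k$ (theorem 8.1 and corollary 8.4).
5. Below the threshold, transition-dependent rewards satisfy a converse to potential shaping outside at most $k$ state-action pairs (theorem 9.1).

### 1.4 Negative results

1. Agreement in all environments at one discount need not survive any increase of the discount (theorem 6.3).
2. Universal agreement is coNP-complete (theorem 7.1).
3. With $D$ objectives, no finite test suite is complete (theorem 8.1).

## 2 Related Work and the Novelty Boundary

### 2.1 Reward invariance

Ng et al. [1999] characterize potential shaping as the additive modification that preserves optimal policies for all base rewards and dynamics. Mannion et al. [2017] show that shaping preserves Pareto fronts. EPIC compares scalar rewards without reference to dynamics [Gleave et al., 2021].

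The closest question is scalar. Skalse and Abate [2023, section 4.3] consider rewards with the same policy ordering under all kernels. They give two transition-dependent rewards, supported on one state-action pair, that have this property without differing by shaping and scale. Theorem 9.1 shows that all exceptions below the threshold are local in this way. The phantoms of section 6 involve no dependence on the next state.

### 2.2 Identification from several environments

In entropy-regularized inverse reinforcement learning, two environments satisfying a rank condition identify a scalar reward up to a constant [Cao et al., 2021, Rolland et al., 2022]. Schlaginhaufen and Kamgarpour [2023, 2024] relate such identification to exact and approximate transfer. Villin et al. [2026] select training dynamics actively. These works concern one scalar reward and its optimal policies. Here each environment reveals a cone, with neither objective labels nor scales.

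### 2.3 Borrowed tools

Proposition 8.3 identifies complete test suites with subspace designs, also called lossless rank condensers. The Wronskian construction used for the upper bound is due to Guruswami and Kopparty [2013], and the bound in this form appears in Forbes and Guruswami [2014].

Dimension-counting lower bounds, such as that of Guo [2021], work over algebraically closed fields and do not produce real rewards. The lower bound here uses the Lusternik–Schnirelmann cup-product argument. It also compares a real Schubert problem with a complex one of half the size, a known principle [Matszangosz, 2019].

Hardness of polyhedral containment is classical [Freund and Orlin, 1985]. Section 7 shows that quantifying over dynamics encodes such a problem.

### 2.4 What is claimed

The contribution is the classification of Pareto equivalence across all dynamics, together with its threshold, its complexity, and the size of its test suites. No earlier treatment of these is known to the author. The fixed-environment cone theorem and the tools of section 2.3 are not claimed.

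## 3 Mathematical Setting

### 3.1 Environments and steps

Fix finite sets $\mathcal S$ and $\mathcal A$, each with at least two elements, a discount $0<\gamma<1$, and an initial distribution $\mu$ of full support. An *environment* is any transition kernel $\tau$. Policies are stationary and randomized, and they are compared by expected discounted vector return.

For $v\in\mathbb R^{\mathcal S\times\mathcal A}$, define

$$(Bv)(s)=\sum_a v(s,a),\qquad (T_\tau v)(s')=\sum_{s,a}\tau(s'\mid s,a)\,v(s,a).$$

The discounted occupancies form the polytope $\Omega_\tau=\{\eta\ge0:(B-\gamma T_\tau)\eta=\mu\}$ [Puterman, 1994]. Put

$$W=\{v:\mathbf 1^\top v=0\},\qquad L_\tau=\ker(B-\gamma T_\tau),\qquad L_0=\ker B.$$

Fix a *default action* $a_0$.

**Lemma 3.1 (Step space).** *Standard. The space $L_\tau$ lies in $W$ and consists of the positive multiples of occupancy differences. Restriction to the $D$ non-default coordinates is an isomorphism $L_\tau\to\mathbb R^D$.*

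*Proof.* Summing the equations of $L_\tau$ gives $(1-\gamma)\mathbf 1^\top v=0$. Occupancy differences lie in $L_\tau$. The uniform policy has strictly positive occupancy, so this occupancy can be perturbed within $\Omega_\tau$ in every direction of $L_\tau$.

If $v\in L_\tau$ is supported on default pairs, then $\|v\|_1=\|Bv\|_1\le\gamma\|v\|_1$, so $v=0$. The restriction is thus injective, and $\dim L_\tau\ge n-|\mathcal S|=D$ makes it bijective. □

### 3.2 Cones and redundancy

Until section 9, a reward is a function of $(s,a)$. Modulo constants, it is an element of the dual space $W^*$, which has dimension $n-1$. A *state reward* depends only on $s$.

For a family $R=(r_1,\dots,r_k)$, define the unprojected cones

$$K_R=\operatorname{cone}\{r_1,\dots,r_k\}\subseteq W^*,\qquad C_R=\{v\in W:R^\top v\ge0\}.$$

They are dual to each other by Farkas' lemma. Let $N_\tau\subseteq W^*$ be the annihilator of $L_\tau$. Its dimension is $|\mathcal S|-1$.

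By lemma 3.1, $R$ and $R'$ induce the same weak Pareto relation in $\tau$ exactly when $C_R\cap L_\tau=C_{R'}\cap L_\tau$. By duality, this is equivalent to

$$K_R+N_\tau=K_{R'}+N_\tau. \tag{1}$$

In this case the families *agree in* $\tau$. This is theorem 7.2 of Panda and Skalse [2026]. When both projected cones are nonzero and pointed, their theorem 8.2 identifies agreement with Pareto-STARC distance zero.

**Definition 3.2.** Write $R\equiv_\gamma R'$ if the families agree in every environment. The *universal hull* of $R$ is

$$K_R^\gamma=\bigcap_\tau\,(K_R+N_\tau).$$

A *phantom objective* of $R$ is an element of $K_R^\gamma\setminus K_R$.

Thus $q\in K_R^\gamma$ exactly when $R\equiv_\gamma(R,q)$.

## 4 The Geometry of All Environments

### 4.1 Realizable steps

**Theorem 4.1 (Realizable steps).** *The union of all the spaces $L_\tau$ is*

$$V_\gamma=\{v\in W:\|Bv\|_1\le\gamma\|v\|_1\}. \tag{2}$$

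*Proof.* If $v\in L_\tau$, then $\|Bv\|_1=\gamma\|T_\tau v\|_1\le\gamma\|v\|_1$.

Conversely, let $0\ne v\in V_\gamma$. Its positive and negative parts both have mass $M=\|v\|_1/2$. The vector $b=Bv/(\gamma M)$ sums to zero and has $\|b\|_1\le2$. Its positive and negative parts $b^+,b^-$ therefore have a common mass $t\le1$. Set

$$\tau(\cdot\mid s,a)=\begin{cases}b^++(1-t)\mu,&v(s,a)>0,\\ b^-+(1-t)\mu,&v(s,a)\le0.\end{cases}$$

Then $\gamma T_\tau v=\gamma Mb=Bv$. □

The cone $V_\gamma$ is not convex. Phantoms arise when $C_R\cap V_\gamma$ fails to generate $C_R$.

### 4.2 A complete invariant

**Theorem 4.2 (Universal equivalence).** *For all finite families, $R\equiv_\gamma R'$ if and only if $K_R^\gamma=K_{R'}^\gamma$. Moreover,*

$$K_R^\gamma=(C_R\cap V_\gamma)^*=\bigcap_{\sigma\in\{\pm1\}^{\mathcal S\times\mathcal A}}\Big(K_R+\operatorname{cone}\big\{\gamma\sigma+B^\top\phi:\phi\in\{\pm1\}^{\mathcal S}\big\}\Big). \tag{3}$$

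*Proof.* The first equality follows from $K_R+N_\tau=(C_R\cap L_\tau)^*$ and theorem 4.1. The set $V_\gamma$ is the union over $\sigma$ of the polyhedral cones

$$\{v\in W:\|Bv\|_1\le\gamma\sigma^\top v\}=\{v\in W:(\gamma\sigma+B^\top\phi)^\top v\ge0\ \ \forall\phi\in\{\pm1\}^{\mathcal S}\}.$$

Intersect each with $C_R$ and apply Farkas' lemma to obtain the second equality.

Equivalent families have equal hulls by (1). If the hulls are equal, then $K_{R'}\subseteq K_R+N_\tau$ and $K_R\subseteq K_{R'}+N_\tau$ for every $\tau$, which gives (1). □

Since $V_\gamma$ grows with $\gamma$, equivalence at one discount implies equivalence at all smaller ones. The supremum of the discounts at which two families are equivalent is their *critical discount*.

### 4.3 Freedom in the step space

**Lemma 4.3 (Local freedom).** *Every $D$-dimensional subspace of $W$ sufficiently close to $L_0$ equals $L_\tau$ for some strictly positive kernel. Any finite list of $D$-dimensional subspaces can be carried to step spaces by one invertible linear map of $W$.*

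*Proof.* Write $W=L_0\oplus W_1$. The map $B$ identifies $W_1$ with the zero-sum vectors in $\mathbb R^{\mathcal S}$. A subspace near $L_0$ is a graph over $L_0$. It therefore has the form $\{v\in W:Bv=Mv\}$ for a small matrix $M$ whose columns sum to zero. Set

$$\tau(s'\mid s,a)=1/|\mathcal S|+M_{s',(s,a)}/\gamma.$$

This is a positive kernel, and $\gamma T_\tau=M$ on $W$.

For a finite list, choose a common complement and map it onto $W_1$ by an automorphism of $W$. Every subspace in the list becomes a graph over $L_0$. Shrinking the $W_1$ component brings all these graphs close to $L_0$. □

## 5 Rigidity Below the Threshold

The *action rank* of $R$ is the rank of its objectives as functionals on $L_0$. Equivalently, it is the rank of the $D\times k$ matrix of contrasts $r_i(s,a)-r_i(s,a_0)$. It is at most $\min\{k,D\}$.

For a further objective $q$, define

$$\delta(q\mid R)=\min_{\lambda\ge0,\ c\in\mathbb R}\|q-R\lambda-c\mathbf 1\|_\infty,$$

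$$\rho_\gamma(q\mid R)=\max\{-q^\top v:v\in C_R\cap V_\gamma,\ \|v\|_1\le1\}.$$

The first quantity involves no dynamics. The second is the greatest harm to $q$, per unit of occupancy change, that a weak Pareto improvement for $R$ causes in any environment.

**Theorem 5.1 (Dynamics-free soundness and completeness).** *If $R$ has action rank less than $D$, then*

$$\gamma\,\delta(q\mid R)\le\rho_\gamma(q\mid R)\le\delta(q\mid R).$$

*In particular, $K_R^\gamma=K_R$. The factor $\gamma$ cannot be increased.*

*Proof.* Linear programming duality gives $\delta=\max\{-q^\top v:v\in C_R,\ \|v\|_1\le1\}$. This proves the upper bound. Let $v$ attain the maximum. If $v\in V_\gamma$, then $\rho_\gamma=\delta$.

Otherwise $\gamma\|v\|_1<\|Bv\|_1$. The rank assumption supplies a nonzero $w$ with $Bw=0$ and $R^\top w=0$. Choose its sign so that $q^\top w\le0$. By continuity, some $t>0$ satisfies

$$\gamma\|v+tw\|_1=\|Bv\|_1=\|B(v+tw)\|_1.$$

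The vector $\gamma(v+tw)$ lies in $C_R\cap V_\gamma$ and has norm $\|Bv\|_1\le1$. It harms $q$ by at least $\gamma\delta$.

For sharpness, let $q$ and all objectives be state rewards, with $q\notin K_R$. Given $v\in C_R\cap V_\gamma$, place $Bv$ on the default pairs and zero elsewhere. This preserves every reward value and gives a vector of norm at most $\gamma\|v\|_1$. Hence $\rho_\gamma\le\gamma\delta$. □

**Corollary 5.2 (Cone rigidity).** *If $R$ has action rank less than $D$ and $R'$ is any finite family, then $R\equiv_\gamma R'$ if and only if $K_R=K_{R'}$.*

*Proof.* Equivalence gives $K_{R'}\subseteq K_{R'}^\gamma=K_R^\gamma=K_R$. Hence $R'$ also has action rank less than $D$, and the inclusion is an equality by theorem 5.1. The converse follows from (1). □

For such families with nonzero pointed cones, Pareto-STARC therefore has a dynamics-free version. Replacing occupancy projection by mean subtraction gives a pseudometric whose zero set is $\equiv_\gamma$.

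## 6 Phantom Objectives

### 6.1 Exact existence criterion

**Theorem 6.1 (Phantom criterion).** *A family $R$ has a phantom at some discount if and only if its action rank is $D$ and some state reward lies outside $K_R$. It then has a phantom at every sufficiently small discount.*

*Proof.* Full action rank is necessary by theorem 5.1. If $K_R$ contains every state reward, then $C_R\subseteq L_0\subseteq V_\gamma$, and (3) gives $K_R^\gamma=K_R$.

Now assume both conditions and put $u=\sum_i r_i$. On $C_R$, the function $u^\top v+\|Bv\|_1$ is nonnegative. It vanishes only if $R^\top v=0$ and $Bv=0$, which forces $v=0$. By compactness there is $c>0$ with

$$u^\top v+\|Bv\|_1\ge c\|v\|_1\qquad(v\in C_R).$$

A state reward $\phi\notin K_R$ is negative on some $v_0\in C_R$. Scale $\phi$ so that $q=u+\phi$ is also negative on $v_0$. Then $q\notin K_R$. For $v\in C_R\cap V_\gamma$, however,

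$$q^\top v\ge c\|v\|_1-(1+\|\phi\|_\infty)\|Bv\|_1\ge\big(c-\gamma(1+\|\phi\|_\infty)\big)\|v\|_1.$$

This is nonnegative for small $\gamma$. □

Phantoms are not a degeneracy. For $D\le k\le n-1$, almost every family has full action rank and is linearly independent in $W^*$. Its cone then contains no line, so both conditions hold.

### 6.2 Phantoms at every discount

Fix distinct states $s_1,s_2$ and put $H=\gamma/(1-\gamma)$. For $v\in W$, let $x\in\mathbb R^D$ be its non-default part, and define

$$\bar x(s)=\sum_{a\ne a_0}x(s,a),\qquad \nu(x)=\tfrac12\big(\|x\|_1+\|\bar x\|_1\big).$$

**Lemma 6.2 (Greatest loss of visitation).** *Every $v\in V_\gamma$ satisfies $(Bv)(s_1)\ge-H\nu(x)$. If $\bar x(s_1)\ge0\ge\bar x(s_2)$, some $v\in V_\gamma$ with non-default part $x$ attains equality.*

*Proof.* Let $b=Bv$. The default part of $v$ is $b-\bar x$, so

$$\|b\|_1\le\gamma\big(\|x\|_1+\|b-\bar x\|_1\big)\le\gamma\big(2\nu(x)+\|b\|_1\big).$$

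Thus $\|b\|_1\le2H\nu(x)$. Since $b$ sums to zero, $b(s_1)\ge-H\nu(x)$.

For equality, take $b=H\nu(x)(e_{s_2}-e_{s_1})$ and give $v$ the default part $b-\bar x$. The sign assumption gives $\|b-\bar x\|_1=\|b\|_1+\|\bar x\|_1$. Hence $\gamma\|v\|_1=2\gamma(1+H)\nu(x)=\|b\|_1$, so $v\in V_\gamma$. □

Let $R_0$ consist of the $D$ indicators of non-default pairs. For $\theta>0$, define

$$q_\theta(s,a)=\theta\,\mathbf 1[a\ne a_0]+\mathbf 1[s=s_1].$$

**Theorem 6.3 (Prescribed critical discount).** *The objective $q_\theta$ is not in the linear span of $R_0$ and the constants. Nevertheless,*

$$R_0\equiv_\gamma(R_0,q_\theta)\iff\gamma\le\frac{\theta}{1+\theta}.$$

*Proof.* Every element of that span is constant on default pairs, and $q_\theta$ is not. On $C_{R_0}$ one has $x\ge0$, so $\nu(x)=\|x\|_1$. For $v\in C_{R_0}\cap V_\gamma$, lemma 6.2 gives

$$q_\theta^\top v=\theta\|x\|_1+(Bv)(s_1)\ge(\theta-H)\|x\|_1.$$

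Equality is attained with a nonzero $x$ supported at $s_1$. Thus $q_\theta\in K_{R_0}^\gamma$ exactly when $\theta\ge H$. □

For example, take two states, two actions, and $\theta=9$. Adding $q_9$ to the two objectives of $R_0$ changes no Pareto comparison in any environment with $\gamma\le0.9$. At every larger discount, it changes a comparison in some environment.

## 7 The Complexity of Universal Agreement

### 7.1 Hardness

**Theorem 7.1 (coNP-completeness).** *For each fixed rational $\gamma\in(0,1)$, deciding $R\equiv_\gamma R'$ for rational families is coNP-complete. It remains so with $|\mathcal A|=2$, and also with $|\mathcal S|=2$. In the hard instances, $R'=(R,q)$ and both families lie in the Pareto-STARC domain in every environment.*

*Proof.* By (3), inequivalence is certified by an objective of one family and a sign pattern $\sigma$ whose cone, formed for the other family, excludes it. A linear program checks the certificate.

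For hardness, take a graph on $N\ge1$ vertices with independence number $\alpha$, and an integer $j\ge1$. Deciding $\alpha\le j$ is coNP-hard. Name the non-default coordinates $x=(h,y,z)$, with $y\in\mathbb R^N$, in one of two ways.

- With two actions and $N+2$ states, put $h$ at $s_1$, $z$ at $s_2$, and $y$ at the other states.
- With two states and $N+2$ actions, put $h$ and $y$ at $s_1$, and $z\in\mathbb R^{N+1}$ at $s_2$.

Let $R$ consist of the linear forms expressing

$$z\le0,\qquad -h\le Ny_i\le h\ \text{ for all }i,\qquad y_i+y_l\le0\ \text{ for all edges }il. \tag{4}$$

These constraints imply $\bar x(s_1)\ge0\ge\bar x(s_2)$. The positive entries of $y$ form an independent set. For fixed $h\ge0$, the maximum of $\sum_i y_i^+$ is therefore $\alpha h/N$, attained with entries $\pm h/N$.

Under (4), $\nu(x)=\ell(x)+\kappa\sum_i y_i^+$ for a linear form $\ell$. In the first layout, $\ell=h-\mathbf 1^\top z-\mathbf 1^\top y$ and $\kappa=2$. In the second, $\ell=h-\mathbf 1^\top z$ and $\kappa=1$. Define $q$ by

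$$q^\top v=(Bv)(s_1)+H\big(\ell(x)+\kappa jh/N\big).$$

By lemma 6.2, the minimum of $q^\top v$ over $v\in V_\gamma$ with a given $x$ satisfying (4) is

$$H\kappa\Big(jh/N-\sum_i y_i^+\Big).$$

Hence $R\equiv_\gamma(R,q)$ exactly when $\alpha\le j$.

Finally, take $h=N$, all $y_i=-1/2$, and $z<0$. In any environment, lemma 3.1 gives a step with this non-default part. Every objective of $(R,q)$ is strictly positive on it. Both projected cones are therefore nonzero and pointed. □

Unless P = NP, no reward distance with zero set $\equiv_\gamma$ has a polynomial-time zero test on all families.

### 7.2 Bounded excess

**Proposition 7.2 (Tractability near the threshold).** *For fixed $e$, universal agreement of families with at most $D+e$ objectives is decidable in polynomial time.*

*Proof.* It suffices to decide $q\in K_R^\gamma$. Below full action rank, this is a linear program. At full action rank, the cone

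$$P=\{(v,\beta)\in W\times\mathbb R^{\mathcal S}:R^\top v\ge0,\ q^\top v\le0,\ -\beta\le Bv\le\beta\}$$

is pointed. It has $k+2|\mathcal S|+1$ inequalities in dimension $D+2|\mathcal S|-1$. Each extreme ray is determined by setting all but $k-D+3\le e+3$ of them to equality. The rays can thus be listed in polynomial time.

Put $\psi(v,\beta)=\gamma\|v\|_1-\mathbf 1^\top\beta$, and call a point *harmful* if $q^\top v<0$. Then $q\notin K_R^\gamma$ exactly when some harmful point of $P$ has $\psi\ge0$. If no extreme ray is harmful, there is no such point. Otherwise there are three cases.

- A harmful extreme ray has $\psi\ge0$. It is a witness.
- Some extreme ray has $\psi>0$. Adding a large multiple of it to a harmful ray gives a witness.
- Neither holds. Sublinearity of $\psi$ then gives $\psi<0$ at every harmful point. □

## 8 How Many Environments Must Be Tested

### 8.1 The optimal suite size

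Call $\tau_1,\dots,\tau_m$ a *$k$-complete suite* if agreement in these environments implies $R\equiv_\gamma R'$ whenever $R$ has at most $k$ objectives. The family $R'$ may have any finite size. Let $m_k$ be the least size of such a suite, and write $N_j=N_{\tau_j}$.

**Theorem 8.1 (Test-suite size).** *For $1\le k<D$, put*

$$Q_k=\frac{(k+1)(n-k-2)}{D-k}.$$

*Then, at every discount,*

$$\max\Big\{\frac{Q_k}{9},\ \frac{(k+1)(n-1)}{D}\Big\}\le m_k\le\lfloor Q_k\rfloor+1. \tag{5}$$

*For $k\ge D$, no finite $k$-complete suite exists.*

The proof occupies sections 8.2 to 8.5.

### 8.2 Reduction to subspaces

**Lemma 8.2 (Hiding an objective).** *Let $U\subseteq W^*$ have dimension $k+1$, and let $v\in W$. Suppose that each $N_j\cap U$ contains a reward $u_j$ with $u_j^\top v=1$. Then there are a $k$-objective family $R$ and a reward $q$ such that $R$ and $(R,q)$ agree throughout the suite, while $v\in C_R$ and $q^\top v<0$.*

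*Proof.* The affine space $\{u\in U:u^\top v=1\}$ has dimension $k$. Choose a simplex in it with every $u_j$ in its interior, and name the vertices $r_1,\dots,r_k,-q$. For each $j$, there are positive coefficients with $u_j=\sum_i\lambda_i r_i-\lambda_0q$. Hence $q\in K_R+N_j$. Also $r_i^\top v=1$ and $q^\top v=-1$. □

**Proposition 8.3 (Suite criterion).** *For $1\le k<D$, a suite is $k$-complete if and only if every $(k+1)$-dimensional subspace $U\subseteq W^*$ satisfies $U\cap N_j=\{0\}$ for some $j$.*

*Proof.* Suppose $U$ contains a nonzero $u_j\in N_j$ for every $j$. Choose $v$ on which no $u_j$ vanishes, rescale the $u_j$, and apply lemma 8.2. The resulting families agree on the suite, but $q\notin K_R$. They are inequivalent by corollary 5.2.

Conversely, assume the subspace condition, and let $R$ and $R'$ agree on the suite. For an objective $q$ of $R'$, choose $j$ with $\operatorname{span}(R,q)\cap N_j=\{0\}$. By (1), $q-r\in N_j$ for some $r\in K_R$, so $q=r$. Thus $K_{R'}\subseteq K_R$. Both families now lie in $\operatorname{span}R$, and the same argument gives the reverse inclusion. □

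In sections 8.3 and 8.4, put $d=k+1\le D$.

### 8.3 Upper bound

Identify $W^*$ with the real polynomials of degree less than $n-1$. Let $E_j$ consist of those vanishing to order at least $D$ at the integer $j$. It has codimension $D$.

Let $U$ have dimension $d$. Its Wronskian is a nonzero polynomial, independent of the basis up to scale. A basis with distinct degrees shows that the Wronskian has degree at most $d(n-1-d)$. If $U\cap E_j\ne\{0\}$, a basis containing an element of $E_j$ shows that it vanishes at $j$ to order at least $D-d+1$. This can happen for at most $Q_k$ values of $j$.

The first $\lfloor Q_k\rfloor+1$ spaces $E_j$ therefore satisfy the condition of proposition 8.3. That condition is invariant under invertible linear maps. Lemma 4.3, applied to the annihilators of the $E_j$, turns them into spaces $N_{\tau_j}$. This proves the upper bound.

### 8.4 Lower bounds

**The linear bound.** Suppose $mD<d(n-1)$. It suffices to find a subspace of dimension at most $d$ that meets every $N_j$ nontrivially. This is immediate if $m\le d$. Otherwise consider

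$$\sum_{j=1}^m j^{\,t}u_j=0\quad(0\le t<m-d),\qquad u_j\in N_j.$$

There are $m(n-1-D)$ unknowns and only $(m-d)(n-1)$ equations, so a nonzero solution exists. Let $J=\{j:u_j\ne0\}$. Vandermonde independence gives $|J|>m-d$, and it shows that the $u_j$ span at most $|J|-(m-d)$ dimensions. Adding one nonzero vector from each remaining $N_j$ gives dimension at most $d$.

**The topological bound.** If $|\mathcal S|=2$, then $Q_k=d$ and the linear bound suffices. Assume $|\mathcal S|\ge3$, and set

$$a=\lfloor d/2\rfloor,\qquad b=\lfloor(n-1-d)/2\rfloor,\qquad c=\lfloor(D-d)/2\rfloor+1.$$

Then $a\ge1$ and $1\le c\le b$. Let $G$ be the Grassmannian of $2a$-planes in $\mathbb R^{2a+2b}$. Two classical facts are used.

1. The ring $H^*(G;\mathbb Q)$ is generated by the Pontryagin classes $p_1,\dots,p_a$ of the tautological bundle and $\bar p_1,\dots,\bar p_b$ of its complement. Its relations are generated by $(1+\sum p_i)(1+\sum\bar p_i)=1$ [He, 2016, Sadykov, 2017]. It is therefore isomorphic to the rational cohomology ring of the Grassmannian of $a$-planes in $\mathbb C^{a+b}$, with $\bar p_c$ corresponding to the special Schubert class $\sigma_c$.
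2. The latter ring has a basis indexed by Young diagrams in an $a\times b$ rectangle. Multiplication by $\sigma_c$ sums over all diagrams in the rectangle obtained by adding $c$ boxes in distinct columns [Pieri's rule; Fulton, 1997].

Fill the rectangle row by row, $c$ boxes at a time. Since $c\le b$, each addition uses distinct columns. All coefficients in Pieri's rule are nonnegative, so

$$\bar p_c^{\,m}\ne0\quad\text{whenever }mc\le ab. \tag{6}$$

Embed $\mathbb R^{2a+2b}$ in $W^*$. If $d$ is odd, add to each $2a$-plane one fixed line outside this subspace. Each point of $G$ now gives a $d$-dimensional $U\subseteq W^*$. The quotient bundle $W^*/U$ is the complementary bundle plus a trivial bundle, so its $c$-th Pontryagin class is $\bar p_c$.

Let $O_j\subseteq G$ be the open set where $U\cap N_j=\{0\}$. Over $O_j$, the space $N_j$ embeds in the quotient as a trivial subbundle. Its complement has rank $D-d<2c$. Hence $\bar p_c$ restricts to zero on $O_j$ and lifts to $H^*(G,O_j;\mathbb Q)$.

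For a complete suite, the sets $O_j$ cover $G$. The product of the $m$ lifts lies in $H^*(G,G;\mathbb Q)=0$, so $\bar p_c^{\,m}=0$. By (6),

$$m>\frac{ab}{c}\ge\frac{(d/3)\,\big((n-1-d)/3\big)}{D-d+1}=\frac{Q_k}{9}.$$

### 8.5 Failure of finite testing

It suffices to treat $k=D$. The set $V_\gamma$ contains a neighborhood in $W$ of each nonzero point of $L_0$, whereas every $L_{\tau_j}$ is a proper subspace. Choose $v\in V_\gamma$ outside all the $L_{\tau_j}$.

Let $v^\perp\subseteq W^*$ be its annihilator. No $N_j$ lies in $v^\perp$, so each $N_j\cap v^\perp$ has codimension $D$ in $v^\perp$. Choose a common complement $U_0\subseteq v^\perp$ and a reward $u_0$ with $u_0^\top v=1$. Put $U=U_0+\mathbb Ru_0$.

For each $j$, take $u_j'\in N_j$ with $u_j'^\top v=1$. Decompose $u_j'-u_0$ in $U_0\oplus(N_j\cap v^\perp)$ and subtract the second component from $u_j'$. The result lies in $N_j\cap U$ and has value one on $v$.

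Lemma 8.2 now gives a $D$-objective family $R$ that agrees with $(R,q)$ on the suite. The two families disagree on $v$, which theorem 4.1 realizes in some environment. This completes the proof of theorem 8.1. □

### 8.6 Few objectives

**Corollary 8.4 (Near-exact values).** *Let $1\le k<D$ and $\xi=(k+1)(n-1)/D$. If $k<|\mathcal A|$, then $m_k=\lceil\xi\rceil$. If $(k+1)^2\le D-k$, then $m_k\in\{\lceil\xi\rceil,\lceil\xi\rceil+1\}$.*

*Proof.* With $d=k+1$,

$$Q_k-\xi=\frac{d\,[\,d(|\mathcal S|-1)-(n-1)\,]}{D(D-k)}.$$

This is negative when $d\le|\mathcal A|$, and it is always less than $d^2/(D-k)$. Apply (5). □

A scalar ordering thus needs four test environments when $|\mathcal A|=2$ and $|\mathcal S|\ge3$, and three otherwise. At $k=D-1$, the requirement has grown to order $|\mathcal S|^2|\mathcal A|$. One more objective makes it infinite.

## 9 Transition-Dependent Rewards

Now let objectives depend on $(s,a,s')$. Potential shaping, $\gamma\Phi(s')-\Phi(s)$, is then invisible in every environment.

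**Theorem 9.1 (Multi-objective shaping converse).** *Let $R$ have $k<D$ transition-dependent objectives. There is a set $Z$ of at most $k$ state-action pairs such that every $q$ redundant in all environments satisfies*

$$q(s,a,s')=\sum_i\lambda_i r_i(s,a,s')+\gamma\Phi(s')-\Phi(s)\qquad\text{for }(s,a)\notin Z,$$

*for some $\lambda\ge0$ and some $\Phi$. For almost every $R$, one may take $Z=\varnothing$. For $k=D$, the conclusion with $Z=\varnothing$ fails on a nonempty open set of families.*

*Proof.* A step $w\in L_\tau$ acts on rewards through $\hat w(s,a,s')=w(s,a)\tau(s'\mid s,a)$. Let $F$ be the space of arrays annihilated by all shaping terms. It contains every $\hat w$. Conversely, let $f\in F$ have no block $f(s,a,\cdot)$ containing both signs. Then $f$ is a step in some environment: use the block sums as $w$ and normalize the nonzero blocks to obtain $\tau$.

Any $D$ coordinate functionals are independent on $W$, and hence on a generic $D$-dimensional subspace. By lemma 4.3, choose a strictly positive $\tau$ for which any $D$ of them are independent on $L_\tau$. Put

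$$E=\{w\in L_\tau:r_i^\top\hat w=0\ \ \forall i\}.$$

Let $Z$ be the set of coordinates that vanish identically on $E$. Since $E$ has codimension at most $k<D$, one has $|Z|\le k$. Choose $w\in E$ that is nonzero at every pair outside $Z$.

Let $f\in F$ vanish on $Z\times\mathcal S$ and satisfy $R^\top f\ge0$. For large $t$, neither $f+t\hat w$ nor $f-t\hat w$ has a block with both signs. Each is therefore a weak Pareto improvement for $R$ in some environment. Thus $q^\top(f\pm t\hat w)\ge0$, and averaging gives $q^\top f\ge0$. Farkas' lemma yields the stated representation.

The set $Z$ is nonempty only if the span of $k<D$ functionals on $L_\tau$ contains one of finitely many fixed nonzero functionals. Rewards map linearly onto $L_\tau^*$, so this is a null set of families.

For $k=D$, take $R_0$ and $q_\theta$ with $\theta>H$. In every environment, $R_0$ is a basis of $L_\tau^*$. By the proof of theorem 6.3, the coordinates of $q_\theta$ in this basis are at least $\theta-H$. The set of kernels is compact, so every $R$ near $R_0$ is also a basis in which these coordinates are positive, in every environment.

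A shaping term that is independent of $s'$ on default pairs has constant $\Phi$. It follows that $(R_0,q_\theta)$ is linearly independent modulo shaping. Independence persists for $R$ near $R_0$. □

## 10 Limitations and Open Problems

### 10.1 Mathematical limitations

All kernels on the given state and action sets are admitted. The suite bounds concern exact agreement and give no conditioning guarantee. Theorem 5.1 measures harm per unit of $\ell_1$ occupancy change, which differs from the projected Euclidean normalization of Pareto-STARC. Phantoms for state-action rewards require $D$ objectives, so they concern small models or detailed specifications. Maximin semantics is not treated.

### 10.2 Open problems

**Open Problem 10.1 (Exact suite size).** Close the constant-factor gap in (5) when $k$ is proportional to $D$.

**Open Problem 10.2 (Restricted dynamics).** Determine the threshold and the universal hull when kernels must respect a prescribed transition graph.

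## Conclusion

With fewer than $|\mathcal S|(|\mathcal A|-1)$ state-action objectives, Pareto agreement in all environments is equality of objective cones modulo constants. It is independent of the discount, decidable by linear programming, and certified by a finite suite whose optimal order is known. From that threshold on, the invariant is the universal hull (3). The hull can contain phantom objectives, varies with the discount, and is not determined by any fixed finite set of environments.

## References

Haoyang Cao, Samuel Cohen, and Lukasz Szpruch. Identifiability in inverse reinforcement learning. In *NeurIPS*, 2021.

Michael A. Forbes and Venkatesan Guruswami. Dimension expanders via rank condensers. arXiv:1411.7455, 2014.

Robert M. Freund and James B. Orlin. On the complexity of four polyhedral set containment problems. *Mathematical Programming*, 33, 1985.

William Fulton. *Young Tableaux*. Cambridge University Press, 1997.

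Adam Gleave, Michael Dennis, Shane Legg, Stuart Russell, and Jan Leike. Quantifying differences in reward functions. In *ICLR*, 2021.

Zeyu Guo. Variety evasive subspace families. arXiv:2105.02908, 2021.

Venkatesan Guruswami and Swastik Kopparty. Explicit subspace designs. In *FOCS*, 2013.

Chen He. Localization of equivariant cohomology rings of real Grassmannians. arXiv:1609.06243, 2016.

Patrick Mannion, Sam Devlin, Karl Mason, Jim Duggan, and Enda Howley. Policy invariance under reward transformations for multi-objective reinforcement learning. *Neurocomputing*, 263, 2017.

Ákos K. Matszangosz. On the cohomology rings of real flag manifolds: Schubert cycles. arXiv:1910.11149, 2019.

Andrew Y. Ng, Daishi Harada, and Stuart Russell. Policy invariance under reward transformations: Theory and application to reward shaping. In *ICML*, 1999.

Janmenjaya Panda and Joar Skalse. Semantics-aware reward comparison for finite multi-objective reinforcement learning. Research snapshot, September 2026.

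Martin L. Puterman. *Markov Decision Processes*. Wiley, 1994.

Paul Rolland et al. Identifiability and generalizability from multiple experts in inverse reinforcement learning. In *NeurIPS*, 2022.

Rustam Sadykov. Elementary calculation of the cohomology rings of real Grassmann manifolds. *Pacific Journal of Mathematics*, 289, 2017.

Andreas Schlaginhaufen and Maryam Kamgarpour. Identifiability and generalizability in constrained inverse reinforcement learning. In *ICML*, 2023.

Andreas Schlaginhaufen and Maryam Kamgarpour. Towards the transferability of rewards recovered via regularized inverse reinforcement learning. In *NeurIPS*, 2024.

Joar Skalse and Alessandro Abate. Misspecification in inverse reinforcement learning. In *AAAI*, 2023. arXiv:2212.03201.

Victor Villin et al. Inferring transferable rewards via active inverse reinforcement learning. arXiv:2611.03296, 2026.
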